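# Exact consistency criterion and supercritical limit laws for the maximum likelihood estimator of the AD(1,n) model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum likelihood estimator (MLE) of the drift of the affine diffusion $AD(1,n)$, observed continuously on $[0,T]$. Our first result holds in every dimension and for every value of the linear drift coefficients $(b,\kappa,\theta)$. Their MLE is consistent if and only if an explicit rank condition holds at the eigenvalues of $\theta$ with real part below $\min(b,0)/2$, and its error is then almost surely $O(\sqrt{\log T/T})$. We next find the limit law at every supercritical parameter where the MLE is consistent, allowing complex eigenvalues and Jordan blocks. Finally, when $b<0$ and the rank condition fails, we show that the MLE is $\sqrt T$-asymptotically mixed normal around an explicit random limit.

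## 1 Introduction

Affine diffusions underlie many models of interest rates and stochastic volatility, see Duffie et al. [11]. We consider the subclass $AD(1,n)$ of Ben Alaya, Dahbi and Fathallah [5], in which a Cox–Ingersoll–Ross (CIR) process $Y$ drives the volatility of an $n$-dimensional linear process $X$. With $d=n+1$, the process $Z=(Y,X^{\mathsf T})^{\mathsf T}$ solves

$$
\begin{cases}
dY_t=(a-bY_t)\,dt+\sigma\sqrt{Y_t}\,dB^1_t,\\
dX_t=(m-\kappa Y_t-\theta X_t)\,dt+\sqrt{Y_t}\,(\sigma r\,dB^1_t+\Gamma\,dW_t),
\end{cases}
\qquad
\rho:=\begin{bmatrix}\sigma&0\\ \sigma r&\Gamma\end{bmatrix}. \tag{1}
$$

Here $B=(B^1,W^{\mathsf T})^{\mathsf T}$ is a $d$-dimensional Brownian motion independent of $Z_0$, and $Y_0>0$. The matrix $\rho$ is known and lower triangular with positive diagonal. The parameters $b\in\mathbb R$, $m,\kappa\in\mathbb R^n$ and the real $n\times n$ matrix $\theta$ are arbitrary. We assume throughout the Feller condition

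$$2a>\sigma^2,\qquad\text{or}\qquad 2a=\sigma^2\ \text{ and }\ b<0. \tag{2}$$

For $2a<\sigma^2$ the estimator is undefined with positive probability, see Remark 4.1.

For the CIR process alone, the MLE was studied in all regimes by Overbeck [18] and by Ben Alaya and Kebaier [7]. For $n=1$, Barczy and Pap [3] treated the Heston model, in which $\theta=0$ is known, and Barczy et al. [1] treated an ergodic submodel. Bolyog and Pap [8] studied conditional least squares for $n=1$, including the case $\theta<b<0$.

For general $n$, the closest work is [5]. It proves asymptotic normality in the subcritical case. Its Theorem 5.2 states a mixed normal limit in a special supercritical case: $(a,m)$ is known, $\theta$ is diagonalizable with real eigenvalues below $b<0$, and $m,\kappa$ satisfy a sign condition. For $n\ge2$ that statement needs correction. Its limiting information matrix is singular, and the MLE can be inconsistent under its hypotheses, see Remark 4.3. In [6] the same authors turn to conditional least squares, and they record the behavior of $\int_0^TX^i_tX^j_t/Y_t\,dt$ in the non-ergodic cases as open.

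Several of our tools come from linear models with constant volatility. The splitting into stable, critical and explosive parts, and the use of the characteristic polynomial to bound the information from below, go back to Lai and Wei [16] and Chan and Wei [9]. Basak and Lee [4] proved strong consistency for Ornstein–Uhlenbeck processes with a cyclic drift matrix, and Sarkar and Rakhlin [20] applied self-normalized bounds to explosive autoregressions. Nielsen [17] and Phillips and Magdalinos [19] showed that explosive roots of geometric multiplicity above one make least squares inconsistent in vector autoregressions. We borrow their forward-looking process and the words *regular* and *singular*. A threshold at half the growth rate is familiar from multi-type branching processes, see [2] and the references there.

We have two aims: to decide for which $(b,\kappa,\theta)$ the MLE is consistent, and to find its limit law in the supercritical regime. Section 2 fixes the notation and defines regular parameters by a rank condition. Section 3 describes the long time behavior of $Z$. Section 4 contains the main results, which hold whether or not $(a,m)$ is known.

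- **Theorem 4.1.** The MLE of $(b,\kappa,\theta)$ is strongly consistent at every regular parameter. It is not even weakly consistent at any other parameter.
- **Theorem 4.2.** For $b<0$ we obtain the limit law at every regular parameter. An eigenvalue of $\theta$ gives the rate $\sqrt T$, a power $T^l$, or an exponential rate, according as its real part is above, equal to, or below $b/2$.
- **Theorem 4.3.** For $b<0$ we obtain the random limit of the MLE, and its fluctuations, at every singular parameter.
- **Theorem 4.4.** For $b\ge0$ we obtain the limit law at every regular supercritical parameter.

At the other parameters with $b\geq 0$ we settle consistency but do not claim a limit law. An appendix collects the martingale results that we use.

## 2 Preliminary

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$, $^*$ for the conjugate transpose, and $e_1,\dots,e_d$ for the canonical basis. Let $\rho_W$ consist of the last $n$ columns of $\rho$. Its range is $\{0\}\times\mathbb R^n$.

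The constants $C,\varepsilon>0$ are deterministic and may change from line to line. Bounds written $O(\cdot)$ hold almost surely, with a random implied constant. The filtration $(\mathcal F_t)$ is generated by $Z_0$ and $B$, and $\xrightarrow{st}$ denotes stable convergence with respect to $\mathcal F_\infty$. The letter $\mathcal N$, with or without an index, denotes a matrix of independent standard normal variables, independent of everything else. By conditioning, we take $Z_0$ deterministic in all proofs.

Put

$$
c=\begin{bmatrix}a\\ m\end{bmatrix},\qquad A=-\begin{bmatrix}b&0\\ \kappa&\theta\end{bmatrix},\qquad \gamma=\frac{\max(-b,0)}2,\qquad F=A-\gamma I_d .
$$

Then $dZ_t=(c+AZ_t)\,dt+\sqrt{Y_t}\,\rho\,dB_t$. The rescaled processes $y_t=e^{-2\gamma t}Y_t$ and $U_t=e^{-\gamma t}Z_t$ satisfy

$$dU_t=(FU_t+e^{-\gamma t}c)\,dt+\sqrt{y_t}\,\rho\,dB_t. \tag{3}$$

The likelihood is expressed through

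$$R_t=\frac{Z_t}{\sqrt{Y_t}}=\frac{U_t}{\sqrt{y_t}},\qquad J_T=\int_0^TR_tR_t^{\mathsf T}dt,\qquad M_T=\int_0^TR_t\,dB_t^{\mathsf T}.$$

We define $\bar J_T$ and $\bar M_T$ in the same way from $\bar R_t=(-Y_t^{-1/2},R_t^{\mathsf T})^{\mathsf T}$. A superscript $W$ selects the last $n$ columns, so that $M_T^W=\int_0^TR_t\,dW_t^{\mathsf T}$.

**Definition 2.1.** The model is *supercritical* if $b<0$ or if all eigenvalues of $\theta$ have negative real part. It is *regular* if every eigenvalue $\lambda$ of $\theta$ with $\operatorname{Re}\lambda<\min(b,0)/2$ satisfies

$$\operatorname{rank}(\theta-\lambda I_n)=n-1\quad\text{if }\lambda\ne b,\qquad\qquad \operatorname{rank}[\kappa,\ \theta-bI_n]=n\quad\text{if }\lambda=b.$$

Otherwise it is *singular*.

The first notion includes every model called supercritical in [5, Definition 2.1]. Regularity says exactly that each eigenvalue of $F$ with positive real part has geometric multiplicity one.

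Choose real matrices $P_-,P_0,P_+$, whose rows together form a basis of $\mathbb R^d$, such that $P_\bullet F=F_\bullet P_\bullet$ and the eigenvalues of $F_-,F_0,F_+$ have negative, zero and positive real parts, respectively. Empty blocks are omitted. Let $d_+$ be the size of $F_+$. The model is regular if and only if the minimal polynomial of $F_+$ has degree $d_+$.

## 3 Long time behavior

Let $v(t)$ equal $e^{-bt}$, $1+t$ or $1$ according as $b<0$, $b=0$ or $b>0$.

**Lemma 3.1.**

1. *We have $\|Y_t\|_q\le C_qv(t)$ for all $q\geq1$. Almost surely, $y_t=O(t^C)$, $\int_0^Ty_t^{-1}dt=O(T)$, and the set $\{k\in\mathbb N:Y_k\ge1\}$ has positive lower density.*
2. *If $b<0$, then $y_t=G+O(e^{-\varepsilon t})$ for a random variable $G\in(0,\infty)$.*
3. *If $g\ge0$ is a measurable process with $\|g_t\|_q\le C_qv(t)$ for all $q$, then $\int_0^Tg_t/Y_t\,dt=O_{\mathbb P}(T)$.*

*Proof.* We use standard facts on the CIR process, see [13, Chapter 6]. By (2), $Y$ stays positive. Put $\nu=2a/\sigma^2$ and $s_t=\frac{\sigma^2}2\int_0^te^{-bu}du$. The variable $Y_t/s_t$ has a gamma law whose shape is $\nu$ plus a Poisson variable of mean $Y_0e^{-bt}/s_t$. For $t\ge1$ this mean is bounded and $s_t\asymp v(t)$. This gives the moment bound, and also

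$$\|1/Y_t\|_p\le C/v(t)\qquad(t\ge1,\ 1\le p<\nu). \tag{4}$$

Let $b\ge0$, so that $\nu>1$. The Burkholder–Davis–Gundy (BDG) inequality and the Borel–Cantelli lemma give polynomial growth. If $b=0$, then $Y$ is a multiple of a squared Bessel process of dimension $2\nu>2$, so $Y_t\to\infty$. If $b>0$, then $Y$ and $(Y_k)$ are ergodic, and $1/Y$ is integrable under the invariant law. Assertion 1 follows in both cases. Assertion 3 follows from (4) and Hölder's inequality.

Let $b<0$. Then $dy_t=ae^{-2\gamma t}dt+\sigma e^{-\gamma t}\sqrt{y_t}\,dB^1_t$, so $y$ is an $L^1$-bounded submartingale. Its limit $G$ stochastically dominates a gamma variable and is therefore positive. Lemma A.1 gives the rate. As $y$ and $1/y$ have bounded paths, the other assertions follow. ∎

Put $c_+=(F_++\gamma I)^{-1}P_+c$ and

$$\xi_t=e^{-F_+t}(P_+U_t+e^{-\gamma t}c_+),\qquad N_t=\int_t^\infty e^{F_+(t-s)}\sqrt{y_s}\,P_+\rho\,dB_s .$$

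By (3), $d\xi_t=e^{-F_+t}\sqrt{y_t}\,P_+\rho\,dB_t$.

**Proposition 3.1.** *Almost surely $\xi_t$ converges to a limit $\xi$, and*

$$P_+U_t=e^{F_+t}\xi-N_t-e^{-\gamma t}c_+,\qquad |P_-U_t|+|P_0U_t|+|N_t|=O(t^C). \tag{5}$$

*The vector $\xi$ and the range of $P_+\rho_W$ together span $\mathbb R^{d_+}$. The dimension of $\mathcal K=\operatorname{span}\{F_+^k\xi:k\ge0\}$ almost surely equals the degree of the minimal polynomial of $F_+$. In particular, $\mathcal K=\mathbb R^{d_+}$ in the regular case, and $\mathcal K$ is a proper subspace in the singular case.*

*Proof.* The convergence and (5) follow from (3) and Lemmas 3.1 and A.1.

Let $E=P_+(\{0\}\times\mathbb R^n)$ be the range of $P_+\rho_W$. It is $F_+$-invariant. A vector $u$ is orthogonal to $E$ if and only if $u^{\mathsf T}P_+$ is a multiple of $e_1^{\mathsf T}$. Since $e_1^{\mathsf T}F=(-b-\gamma)e_1^{\mathsf T}$, the row space of $P_+$ contains $e_1^{\mathsf T}$ if and only if $b<0$. Thus $E=\mathbb R^{d_+}$ when $b\ge0$. When $b<0$, we have $E=u^\perp$ with $u^{\mathsf T}P_+=e_1^{\mathsf T}$, and $u^{\mathsf T}\xi=G>0$. This proves the spanning statement.

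Given $B^1$, the vector $\xi$ is Gaussian and its covariance has range $E$. So it has a density on a translate of $E$, and this translate spans $\mathbb R^{d_+}$. Hence $\xi$ almost surely avoids any fixed proper linear subspace. Apply this to the kernels of $f(F_+)$, where $f$ runs through the finitely many proper monic divisors of the minimal polynomial. ∎

In the singular case, let $L$ be a measurably chosen matrix with orthonormal rows and kernel $\mathcal K$. Then $Le^{F_+t}\xi=0$ for all $t$, and $LP_+\rho_W\ne0$ almost surely. The next lemma shows that the score has a linear drift in these directions. Put

$$S^j_t=\int_0^te^{-F_+(t-s)}y_s^{-1/2}dB^j_s .$$

**Lemma 3.2.** *In the singular case, $LP_+J_TP_+^{\mathsf T}L^{\mathsf T}=O_{\mathbb P}(T)$. For $2\le j\le d$,*

$$LP_+M_Te_j=-T\,LP_+\rho e_j-L\int_0^T\sqrt{y_t}\,S^j_tP_+\rho\,dB_t-LS^j_TN_T-Lc_+\int_0^T\frac{dB^j_t}{\sqrt{Y_t}}, \tag{6}$$

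*and the last three terms are $O_{\mathbb P}(\sqrt T)$.*

*Proof.* The BDG and Minkowski inequalities give $e^{2\gamma t}\|N_t\|_{2q}^2\le C_qv(t)$. By (5),

$$|LP_+R_t|^2\le2\,(e^{2\gamma t}|N_t|^2+|c_+|^2)/Y_t,$$

so Lemma 3.1(3) gives the first claim.

Integration by parts, applied to $(e^{F_+t}S_t^j)\xi_t$, gives

$$\int_0^Ty_t^{-1/2}e^{F_+t}\xi_t\,dB^j_t=e^{F_+T}S^j_T\xi_T-\int_0^T\sqrt{y_t}\,S^j_tP_+\rho\,dB_t-TP_+\rho e_j .$$

The matrix $S_T^j$ is a polynomial in $F_+$, so $Le^{F_+T}S_T^j\xi=0$. Since $\xi_T=\xi-e^{-F_+T}N_T$, we obtain (6).

As $B^j$ is independent of $Y$, we have $\mathbb E(|S_t^j|^2\mid Y)\le C\int_0^te^{-\varepsilon(t-s)}y_s^{-1}ds$. Therefore

$$\mathbb E\Big(\int_0^Ty_t|S_t^j|^2dt+e^{-2\gamma T}v(T)|S_T^j|^2\,\Big|\,Y\Big)\le C\int_0^T\frac{g_s}{Y_s}\,ds,\qquad g_s=v(s)+e^{2\gamma s}\int_s^\infty e^{-\varepsilon(t-s)}y_t\,dt .$$

The right side is $O_{\mathbb P}(T)$ by Lemma 3.1(3), and so is $\int_0^TY_t^{-1}dt$. Lenglart's inequality and the bound on $N_T$ finish the proof. ∎

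## 4 Maximum likelihood estimation

### 4.1 Existence and uniqueness of the MLE

As in [5], the MLE is the unconstrained maximizer of the Girsanov log-likelihood, with $c$ either known or unknown. It is equivariant under the linear change of parameters

$$\mu=\Gamma^{-1}(m-ar),\qquad \Theta=\Gamma^{-1}[\kappa-br,\ \theta].$$

In particular,

$$[\hat\kappa_T-\kappa,\ \hat\theta_T-\theta]=\Gamma(\hat\Theta_T-\Theta)+(\hat b_T-b)\,re_1^{\mathsf T}. \tag{7}$$

Let $\delta_1=\sigma^{-1}(\hat a_T-a,\hat b_T-b,0,\dots,0)^{\mathsf T}\in\mathbb R^{d+1}$, and let $\delta_2^{\mathsf T},\dots,\delta_d^{\mathsf T}$ be the rows of $[\hat\mu_T-\mu,\ \hat\Theta_T-\Theta]$. Each $\delta_j$ is constrained to a coordinate subspace $E_j$. The last $n$ coordinates vanish for $j=1$, and the first coordinate vanishes for all $j$ when $c$ is known. For $u\in\mathbb R^{d+1}$, let $u'$ denote its last $d$ coordinates.

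**Proposition 4.1.** *For every $T>0$ the MLE almost surely exists and is unique. It is determined by $u^{\mathsf T}(\bar J_T\delta_j+\bar M_Te_j)=0$ for all $u\in E_j$. Moreover,*

$$\Lambda^j_T:=\delta_j^{\mathsf T}\bar J_T\delta_j=-\delta_j^{\mathsf T}\bar M_Te_j=\max_{u\in E_j\setminus\{0\}}\frac{(u^{\mathsf T}\bar M_Te_j)^2}{u^{\mathsf T}\bar J_Tu}. \tag{8}$$

*When $c$ is known, $\hat b_T-b=-\sigma(M_T)_{11}/(J_T)_{11}$ and $\hat\Theta_T-\Theta=-(M_T^W)^{\mathsf T}J_T^{-1}$.*

*Proof.* The vector $\rho^{-1}(c+AZ)$ has components $(a-bY)/\sigma$ and $\mu-\Theta Z$. Hence the log-likelihood ratio against the true parameter is

$$-\sum_j\Big(\delta_j^{\mathsf T}\bar M_Te_j+\tfrac12\delta_j^{\mathsf T}\bar J_T\delta_j\Big).$$

If $u^{\mathsf T}\bar J_Tu=0$, then $u'^{\mathsf T}Z$ is constant on $[0,T]$. Its quadratic variation vanishes, so $u'=0$ and then $u=0$. Thus $\bar J_T$ is positive definite, and all assertions follow. ∎

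**Remark 4.1.** If $2a<\sigma^2$, then $Y$ hits zero before $T$ with positive probability. By Itô's formula for $\log Y$, the integral $\int Y_t^{-1}dt$ diverges at the hitting time. Given $Y$, the value of $X$ at that time is a nondegenerate Gaussian vector. Hence $\operatorname{tr}J_T=\infty$ on this event, and the formula for the MLE is undefined even when $c$ is known.

### 4.2 Consistency of the MLE: all cases

**Theorem 4.1.** *Let $\tau=(b,\kappa,\theta)$ and $m$ be arbitrary, and let $c$ be known or unknown.*

1. *If the model is regular, then $|\hat\tau_T-\tau|=O\big(\sqrt{\log T/T}\big)$ almost surely.*
2. *If the model is singular, then $\displaystyle\lim_{x\downarrow0}\ \limsup_{T\to\infty}\ \mathbb P(|\hat\tau_T-\tau|\le x)=0$.*

*Proof.* Let $\mathcal E$ be the space of real solutions of the linear differential equation with characteristic polynomial $x\det(xI-A)$. It is translation invariant, has dimension $d+1$, and contains the constants. For $s\le t$,

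$$Z_t=z_s(t)+\zeta_{s,t},\qquad \zeta_{s,t}=\int_s^te^{A(t-u)}\sqrt{Y_u}\,\rho\,dB_u, \tag{9}$$

where $z_s$ solves $\dot z=c+Az$ with $z_s(s)=Z_s$. By the Cayley–Hamilton theorem, the coordinates of $z_s$ are $\mathcal F_s$-measurable elements of $\mathcal E$.

**Step 1.** We show that, for every parameter, almost surely

$$\liminf_{T\to\infty}\ \inf_{|u'|=1}\ T^{-1}u^{\mathsf T}\bar J_Tu>0. \tag{10}$$

Restriction to $[0,\frac12]$ is injective on $\mathcal E$. So there is a bounded function $\psi$ on $[0,1]$, equal to $1$ on $[\frac12,1]$, which is orthogonal to $\mathcal E$. Put

$$\Phi(s)=\int_s^1\psi(t)e^{A(t-s)}dt,\qquad \eta_k=\int_k^{k+1}\Phi(s-k)\sqrt{Y_s}\,\rho\,dB_s,\qquad \bar Y_k=\int_k^{k+1}Y_s\,ds .$$

By (9), $\eta_k=\int_0^1\psi(s)Z_{k+s}\,ds$. Since $\int_0^1\psi=0$, the Cauchy–Schwarz inequality gives

$$(u'^{\mathsf T}\eta_k)^2\le C\,\bar Y_k\int_k^{k+1}(u^{\mathsf T}\bar R_t)^2dt .$$

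The matrix $\Phi(s)$ is invertible for $s<1$ close to $1$. Hence, on $\{Y_k\ge1\}$,

$$\mathbb E(\eta_k\eta_k^{\mathsf T}\mid\mathcal F_k)\ge2\varepsilon Y_kI,\qquad \mathbb E(|\eta_k|^4+\bar Y_k^2\mid\mathcal F_k)\le CY_k^2 .$$

For a large constant $K$, the bounded matrices

$$\Upsilon_k=Y_k^{-1}\eta_k\eta_k^{\mathsf T}\,\mathbf 1\{Y_k\ge1,\ |\eta_k|^2+\bar Y_k\le KY_k\}$$

therefore satisfy $\mathbb E(\Upsilon_k\mid\mathcal F_k)\ge\varepsilon\mathbf 1\{Y_k\ge1\}I$. We also have $u^{\mathsf T}\bar J_Tu\ge(CK)^{-1}\sum_{k\le T-1}u'^{\mathsf T}\Upsilon_ku'$. The strong law for bounded martingale differences and Lemma 3.1(1) give (10).

**Step 2.** Suppose that the model is regular. Define the invertible matrix $\bar D_T$ by $\bar D_T(z_0,z)=(z_0,P_-z,P_0z,e^{-F_+T}P_+z)$. We claim that, almost surely for large $T$,

$$T^{-C}I\le\bar D_T\bar J_T\bar D_T^{\mathsf T}\le T^CI. \tag{11}$$

The upper bound follows from (5) and Lemma 3.1(1).

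For the lower bound, let $\pi_t=(-e^{-\gamma t},P_-U_t,P_0U_t)$, and fix $C_1$ with $|\pi_t|+y_t=O(t^{C_1})$. For a unit vector $(u,w)$, we must bound from below the $L^2[0,T]$ norm of

$$f(t)=y_t^{-1/2}\big(u^{\mathsf T}\pi_t+w^{\mathsf T}e^{-F_+T}P_+U_t\big).$$

If $|u|\ge T^{-C_1-1}$, we use the interval $[0,1]$. There the second term is $O(e^{-\varepsilon T})$. The norm of the first term is at least a positive random multiple of $|u|$, because $\bar J_1$ is positive definite.

If $|u|<T^{-C_1-1}$, we use the interval $[T-1,T]$. There $\sqrt{y_t}f(t)=w^{\mathsf T}e^{-F_+(T-t)}\xi+o(1)$ uniformly, and $|w|\ge\frac12$. The quadratic form $\int_0^1(w^{\mathsf T}e^{-F_+s}\xi)^2ds$ is positive definite because $\mathcal K=\mathbb R^{d_+}$. This proves (11).

Apply Theorem A.1 to $\bar Me_j$, with $Q=Q_k=k^{-C}(\bar D_k^{\mathsf T}\bar D_k)^{-1}$ and $x=2\log k$. For large $k$ and $T\in[k,k+1]$, (11) gives $Q_k\le\bar J_T$ and $\log\det(I+Q_k^{-1}\bar J_T)=O(\log k)$. By (8) and the Borel–Cantelli lemma,

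$$\Lambda_T^j\le2(\bar M_Te_j)^{\mathsf T}(Q_k+\bar J_T)^{-1}\bar M_Te_j=O(\log T).$$

With (10), this gives $|\delta_j'|^2=O(\log T/T)$ for all $j$. Assertion 1 follows.

**Step 3.** Suppose that the model is singular, and put $\Lambda_T=\sum_{j\ge2}\Lambda^j_T$. Testing (8) on the rows of $LP_+$ gives

$$|LP_+M_T^W|^2\le\Lambda_T\operatorname{tr}(LP_+J_TP_+^{\mathsf T}L^{\mathsf T}).$$

By Lemma 3.2, $T^{-1}LP_+M_T^W\to-LP_+\rho_W\ne0$ in probability, and the trace is $O_{\mathbb P}(T)$. Hence

$$T/\Lambda_T=O_{\mathbb P}(1). \tag{12}$$

**Step 4.** We show that a small estimation error forces $\Lambda_T/T$ to be small. Fix $\ell>0$ and cut $[0,T]$ at the multiples of $\ell$. On the interval $I_k$ starting at $k\ell$, put $\zeta_t=\zeta_{k\ell,t}$. By (9),

$$\delta_j^{\mathsf T}\bar R_t=g_j(t)+Y_t^{-1/2}\delta_j'^{\mathsf T}\zeta_t,$$

where the restriction of $g_j$ to each $I_k$ belongs to $Y^{-1/2}\mathcal E$.

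For $j\ge2$, let $\chi_{k,j}$ be the norm of the linear form $\varphi\mapsto\int_{I_k}\varphi\,dB^j$ on the subspace $Y^{-1/2}\mathcal E$ of $L^2(I_k)$. Given $Y$, the $\chi_{k,j}^2$ are independent chi-square variables with $d+1$ degrees of freedom. So $\chi^2=\sum_{k,j}\chi^2_{k,j}$ satisfies $\chi^2/T\to n(d+1)/\ell$ in probability.

By the BDG inequality and Lemma 3.1(3), $\int_0^T|\zeta_t|^2/Y_t\,dt=O_{\mathbb P}(T)$. Consequently $\int_0^TY_t^{-1/2}\zeta_t\,dW_t^{\mathsf T}=O_{\mathbb P}(\sqrt T)$. With $\Delta=|\hat\Theta_T-\Theta|$, the second expression in (8) and the Cauchy–Schwarz inequality now give

$$\Lambda_T\le\big(\sqrt{\Lambda_T}+\Delta\,O_{\mathbb P}(\sqrt T)\big)\chi+\Delta\,O_{\mathbb P}(\sqrt T).$$

It follows that

$$\Lambda_T/T\le 2n(d+1)/\ell+o_{\mathbb P}(1)+\Delta^2O_{\mathbb P}(1),$$

where the remainders depend on $\ell$.

Given $\alpha>0$, use (12) to choose $x_0>0$ with $\limsup_T\mathbb P(\Lambda_T<x_0T)<\alpha$. Then choose $\ell$ with $2n(d+1)/\ell<x_0/2$. We obtain $\lim_{x\downarrow0}\limsup_T\mathbb P(\Delta\le x)\le\alpha$. Since $\Delta\le C|\hat\tau_T-\tau|$, assertion 2 follows. ∎

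### 4.3 Asymptotic behavior of the MLE: regular case with $b<0$

Let $b<0$. We now replace the rows of $P_0$ by complex Jordan chains $w_1^{\mathsf T},w_2^{\mathsf T},\dots$. A chain of frequency $\omega\in\mathbb R$ satisfies $w_l^{\mathsf T}F=\mathrm i\omega w_l^{\mathsf T}+w_{l-1}^{\mathsf T}$, with $w_0=0$. Let $\Delta_T$ be the diagonal matrix with entry $T^{-l}$ at the $l$-th vector of each chain.

Let $B^0$ be a standard Brownian motion in $\mathbb R^d$. For $\omega>0$, let $B^\omega$ be a standard complex Brownian motion in $\mathbb C^d$, with real and imaginary parts of covariance $sI/2$ at time $s$. These processes are independent of each other and of $\mathcal F_\infty$, and $B^{-\omega}=\overline{B^\omega}$. If the row $\alpha$ of $P_0$ is the $l$-th vector of a chain with first vector $w_1$ and frequency $\omega_\alpha$, put

$$H_\alpha(s)=\int_0^s\frac{(s-u)^{l-1}}{(l-1)!}\,w_1^{\mathsf T}\rho\,dB_u^{\omega_\alpha},$$

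$$(\mathcal J_0)_{\alpha\beta}=\mathbf 1\{\omega_\alpha=\omega_\beta\}\int_0^1H_\alpha\overline{H_\beta}\,ds,\qquad(\mathcal M_0)_{\alpha\cdot}=\int_0^1H_\alpha\,d(B^{\omega_\alpha})^* .$$

Finally, set

$$\Sigma_\pm=\int_0^\infty e^{\mp F_\pm s}P_\pm\rho\rho^{\mathsf T}P_\pm^{\mathsf T}e^{\mp F_\pm^{\mathsf T}s}ds,\qquad \mathcal J_+=\frac1G\int_0^\infty e^{-F_+s}\xi\xi^{\mathsf T}e^{-F_+^{\mathsf T}s}ds,$$

$$D_T=\begin{bmatrix}T^{-1/2}P_-\\ \Delta_TP_0\\ e^{-F_+T}P_+\end{bmatrix},\qquad \mathcal J=\operatorname{diag}(\Sigma_-,\mathcal J_0,\mathcal J_+),\qquad \mathcal M=\begin{bmatrix}\Sigma_-^{1/2}\mathcal N_-\\ \mathcal M_0\\ \mathcal J_+^{1/2}\mathcal N_+\end{bmatrix}.$$

**Theorem 4.2.** *Let $b<0$, and let $m,\kappa,\theta$ be arbitrary. Then*

$$(D_TJ_TD_T^*,\ D_TM_T)\xrightarrow{st}(\mathcal J,\mathcal M). \tag{13}$$

*If the model is regular, then $\mathcal J$ is almost surely positive definite and, for $c$ known or unknown,*

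$$\Big(e^{-bT/2}(\hat b_T-b),\ (\hat\Theta_T-\Theta)D_T^{-1}\Big)\xrightarrow{st}\Big(\sigma\sqrt{|b|/G}\;\mathcal N_b,\ -(\mathcal M^W)^*\mathcal J^{-1}\Big). \tag{14}$$

*If moreover $c$ is unknown, then $\hat c_T-c\to\rho\int_0^\infty Y_t^{-1/2}dB_t\big/\int_0^\infty Y_t^{-1}dt$ in probability.*

*Proof.* **Step 1.** We reduce the problem to the Gaussian processes

$$O_t^\bullet=\int_0^te^{F_\bullet(t-s)}P_\bullet\rho\,dB_s\quad(\bullet\in\{-,0\}),\qquad V_t=\int_t^\infty e^{F_+(t-s)}P_+\rho\,dB_s,\qquad \bar S_t^j=\int_0^te^{-F_+(t-s)}dB_s^j .$$

They grow at most polynomially. Solve (3), and apply Lemma A.1 to $y^{\pm1/2}=G^{\pm1/2}+O(e^{-\varepsilon t})$. This gives a random vector $\eta$ such that

$$P_-R_t-O_t^-,\qquad P_0R_t-O^0_t-e^{F_0t}\eta,\qquad y_t^{-1/2}N_t-V_t,\qquad \sqrt{y_t}\,S^j_t-\bar S^j_t\qquad\text{are all }O(e^{-\varepsilon t}). \tag{15}$$

The $l$-th coordinate of $e^{F_0t}\eta$ in any chain is $O(t^{l-1})$, so $\int_0^T|\Delta_Te^{F_0t}\eta|^2dt=O(1/T)$. Consequently $\int_0^T|D_TR_t-g_T(t)|^2dt\to0$ almost surely, where

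$$g_T(t)=\big(T^{-1/2}O_t^-,\ \Delta_TO_t^0,\ G^{-1/2}e^{-F_+(T-t)}\xi\big).$$

The first two blocks of $g_T$ are adapted. The third is, up to $o(1)$ in $L^2[0,T]$, the adapted process $\mathbf 1\{t\ge T/2\}\,y_{T/2}^{-1/2}e^{-F_+(T-t)}\xi_{T/2}$. By Lenglart's inequality,

$$D_TM_Te_j=\Big(T^{-1/2}\int_0^TO^-_t\,dB^j_t,\ \ \Delta_T\int_0^TO^0_t\,dB^j_t,\ \ G^{-1/2}\bar S_T^j\xi\Big)+o_{\mathbb P}(1).$$

**Step 2.** Put $B_s^{\omega,T}=T^{-1/2}\int_0^{Ts}e^{-\mathrm i\omega t}dB_t$. The covariances of $O^-$ decay exponentially, so in $L^2(\mathbb P)$

$$T^{-1}\int_0^{Ts}O_t^-(O_t^-)^{\mathsf T}dt\to s\Sigma_-,\qquad T^{-1}\int_0^{Ts}e^{\mathrm i\omega t}O_t^-dt\to0 . \tag{16}$$

By Theorem A.2(2), the processes $B^{\omega,T}$ and the matrix $T^{-1/2}\int_0^TO^-dB^{\mathsf T}$ converge jointly to the $B^\omega$ and $\Sigma_-^{1/2}\mathcal N_-$.

For any fixed $t_0$, these quantities depend, up to $o_{\mathbb P}(1)$, only on the increments of $B$ on $[t_0,T-\sqrt T]$. The Gaussian matrices $\bar S_T^j$ converge in law and depend, up to $o_{\mathbb P}(1)$, only on the increments on $[T-\sqrt T,T]$. Hence the two groups converge jointly and stably, with limits independent of each other and of $\mathcal F_\infty$. This gives the block $\mathcal J_+^{1/2}\mathcal N_+$.

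If $\alpha$ is the $l$-th vector of a chain of frequency $\omega$, then

$$T^{-l}(O^0_{Ts})_\alpha=T^{-1/2}e^{\mathrm i\omega Ts}H_{\alpha,T}(s),\qquad H_{\alpha,T}(s)=\sum_{k=1}^lT^{1-k}\int_0^s\frac{(s-u)^{l-k}}{(l-k)!}w_k^{\mathsf T}\rho\,dB^{\omega,T}_u .$$

Each integral is a continuous functional of $B^{\omega,T}$, so $H_{\alpha,T}\to H_\alpha$ jointly with the above. The row $\alpha$ of the score is $\int_0^1H_{\alpha,T}\,d(B^{\omega,T})^*$, and Theorem A.2(3) gives $\mathcal M_0$.

The critical block of $\int_0^Tg_Tg_T^*\,dt$ has entries $\int_0^1e^{\mathrm i(\omega_\alpha-\omega_\beta)Ts}H_{\alpha,T}\overline{H_{\beta,T}}\,ds$. It converges to $\mathcal J_0$, because the Riemann–Lebesgue lemma is uniform on compact subsets of $C[0,1]$. The other two diagonal blocks converge to $\Sigma_-$ and $\mathcal J_+$.

The terms between the first two blocks are $\int_0^1O^-_{Ts}e^{-\mathrm i\omega_\alpha Ts}\overline{H_{\alpha,T}(s)}\,ds$. They vanish by (16), after approximating the tight family $H_{\alpha,T}$ by step functions. The third block of $g_T$ has all but $o(1)$ of its $L^2$ mass on $[T-\sqrt T,T]$, where the first two have mass $o_{\mathbb P}(1)$. So the remaining cross terms vanish as well, and (13) is proved.

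**Step 3.** The matrices $\Sigma_\pm$ are positive definite because $\rho$ is invertible. In the regular case so is $\mathcal J_+$, by Proposition 3.1.

Suppose that a linear combination of the $H_\alpha$ of one frequency vanishes on $[0,1]$. The terms with $l\ge2$ are continuously differentiable, so the sum of the terms with $l=1$ has zero quadratic variation. The first vectors of the chains are linearly independent, so the coefficients with $l=1$ vanish. Differentiation lowers $l$ by one, and by induction all coefficients vanish. Thus $\mathcal J_0$ is positive definite.

For known $c$, (14) now follows from Proposition 4.1. For $\hat b_T$, note that $e^{-\gamma T}e_1^{\mathsf T}$ is a fixed combination of the rows of $e^{-F_+T}P_+$, and that $e^{-2\gamma T}(J_T)_{11}\to G/|b|$. Its limit involves only the first column of $\mathcal N_+$.

**Step 4.** For any process $\varphi$ with paths in $L^2(\mathbb R_+)$,

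$$D_T\int_0^TR_t\varphi_t\,dt\to0\quad\text{in probability}. \tag{17}$$

Indeed, the part over $[0,t_0]$ vanishes because $D_T\to0$. The rest is bounded by $(\operatorname{tr}D_TJ_TD_T^*)^{1/2}(\int_{t_0}^\infty\varphi_t^2dt)^{1/2}$.

Take $\varphi=Y^{-1/2}$. Then $\bar J_T$, normalized by $\operatorname{diag}(1,D_T)$, converges to $\operatorname{diag}(\int_0^\infty Y_t^{-1}dt,\ \mathcal J)$. The first row of $\bar M_T$ converges to $-\int_0^\infty Y_t^{-1/2}dB_t^{\mathsf T}$. Proposition 4.1 gives the assertions for unknown $c$. ∎

**Remark 4.2.** For $n=1$, the rate of $\hat\theta_T$ is $\sqrt T$ if $\theta>b/2$, $T$ if $\theta=b/2$, and $e^{(b/2-\theta)T}$ if $\theta<b/2$. The only exception is the singular point $(\kappa,\theta)=(0,b)$. The range treated in [5] is $\theta<b$.

For any $n$, suppose that $c$ is known, the model is regular, and no eigenvalue of $\theta$ has real part $b/2$. The log-likelihood is quadratic, so (13) gives local asymptotic mixed normality, with the MLE as central sequence. The rates and the limit in (14) are then optimal in the local asymptotic minimax sense of [14]. Moreover, the Wald statistic $\sum_j\Lambda_T^j$ is asymptotically chi-square with $nd+1$ degrees of freedom.

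### 4.4 Asymptotic behavior of the MLE: singular case with $b<0$

With $L$ as in Section 3, put

$$\Sigma_L=L\Sigma_+L^{\mathsf T},\qquad \Pi_+=P_+^{\mathsf T}L^{\mathsf T}\Sigma_L^{-1}LP_+,\qquad \Pi_-=P_-^{\mathsf T}\Sigma_-^{-1}P_-,$$

where $\Pi_-=0$ if the stable block is empty. The random matrix $\Pi_+$ depends on $L$ only through $\mathcal K$.

**Theorem 4.3.** *Let $b<0$, let the model be singular, and let $c$ be known or unknown. Then $\Gamma\rho_W^{\mathsf T}\Pi_+\ne0$ almost surely, and*

$$\sqrt T\Big([\hat\kappa_T,\hat\theta_T]-[\kappa,\theta]-\Gamma\rho_W^{\mathsf T}\Pi_+\Big)\xrightarrow{st}\Gamma\,\mathcal N\,(\Pi_-+\Pi_+)^{1/2}.$$

*Proof.* The first claim holds because $LP_+\rho_W\ne0$. The analysis of $\hat b_T$ in Theorem 4.2 did not use regularity, so $\hat b_T-b=O_{\mathbb P}(e^{-\gamma T})$. By (7), it suffices to treat $\hat\Theta_T$. Let $c$ be known for now. Then

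$$\hat\Theta_T-\Theta-\rho_W^{\mathsf T}\Pi_+=-\tilde M_T^{\mathsf T}J_T^{-1},\qquad \tilde M_T=M_T^W+J_T\Pi_+\rho_W. \tag{18}$$

**Step 1.** Let the rows of $L'$ be an orthonormal basis of $\mathcal K$. Let $\tilde D_T$ have the four row blocks

$$T^{-1/2}P_-,\qquad T^{-1/2}LP_+,\qquad \Delta_TP_0,\qquad L'e^{-F_+T}P_+ .$$

It is invertible because $\mathcal K$ is $F_+$-invariant. By (5) and (15), $LP_+R_t=-LV_t+O(e^{-\varepsilon t})$.

The process $V$ is stationary and Gaussian, with variance $\Sigma_+$ and exponentially decaying covariances. So it satisfies (16) with $\Sigma_+$ in place of $\Sigma_-$. Moreover, for every adapted process $g$,

$$\int_0^T(V_tV_t^{\mathsf T}-\Sigma_+)\,dt=O_{\mathbb P}(\sqrt T),\qquad \mathbb E\Big|\int_0^Tg_tV_t^{\mathsf T}dt\Big|^2\le C\,\mathbb E\int_0^T|g_t|^2dt. \tag{19}$$

The second bound follows from the stochastic Fubini theorem, the Itô isometry and Young's convolution inequality. It shows that the cross term between $O^-$ and $V$ is negligible. The other cross terms are handled as in Step 2 of the preceding proof. Hence

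$$\tilde D_TJ_T\tilde D_T^*\xrightarrow{st}\operatorname{diag}(\Sigma_-,\ \Sigma_L,\ \mathcal J_0,\ L'\mathcal J_+L'^{\mathsf T}), \tag{20}$$

and the limit is positive definite.

**Step 2.** Put $\Psi_j=L^{\mathsf T}\Sigma_L^{-1}LP_+\rho e_j$ for $j\ge2$. Relation (17) also holds for $\tilde D_T$. So the column of $\tilde D_T\tilde M_T$ attached to $B^j$ is

$$\tilde D_TM_Te_j-\int_0^T\tilde D_TR_tV_t^{\mathsf T}dt\ \Psi_j+o_{\mathbb P}(1).$$

Its third block is $O_{\mathbb P}(1)$, by (13), (15), and (19) applied to $\Delta_TO^0_t$ and to the columns of $\Delta_Te^{F_0t}$. Its fourth block is $O_{\mathbb P}(1)$, by (13) and the bound $e^{-F_+T}P_+R_t=O(e^{-\varepsilon(T-t)})$.

For $b<0$, the last two terms of (6) are $O_{\mathbb P}(1)$. Also $L\Sigma_+\Psi_j=LP_+\rho e_j$. By (6) and (15), the first two blocks therefore equal $\Xi^j_T(L)+o_{\mathbb P}(1)$, where

$$\Xi^j_T(L)=\frac1{\sqrt T}\begin{bmatrix}\int_0^TO_t^-dB^j_t-\int_0^TO_t^-V_t^{\mathsf T}dt\ \Psi_j\\[4pt] -L\int_0^T\bar S_t^jP_+\rho\,dB_t+L\int_0^T(V_tV_t^{\mathsf T}-\Sigma_+)\,dt\ \Psi_j\end{bmatrix}.$$

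**Step 3.** We first find the limit of $\Xi_T(L)=(\Xi^j_T(L))_{j\ge2}$ for a *deterministic* matrix $L$ with orthonormal rows and $F_+$-invariant kernel. Write $LF_+=F_LL$ and $\rho_L=LP_+\rho$. We use the classical initial enlargement by a Gaussian vector. Put

$$\mathcal G_t=\mathcal F_t\vee\sigma(LV_0)=\mathcal F_t\vee\sigma(LV_t),\qquad \tilde B_t=B_t-\int_0^t\rho_L^{\mathsf T}\Sigma_L^{-1}LV_s\,ds .$$

Gaussian regression gives, for $s\ge t$,

$$\mathbb E(LV_s\mid\mathcal G_t)=\Sigma_Le^{F_L^{\mathsf T}(t-s)}\Sigma_L^{-1}LV_t,\qquad \mathbb E(B_s-B_t\mid\mathcal G_t)=\int_t^s\rho_L^{\mathsf T}e^{F_L^{\mathsf T}(t-u)}du\ \Sigma_L^{-1}LV_t .$$

So $\tilde B$ is a $\mathcal G$-martingale, and a Brownian motion by Lévy's theorem. Its coordinates satisfy $d\tilde B^j_t=dB^j_t-V_t^{\mathsf T}\Psi_j\,dt$.

In this filtration $LV$ is a semimartingale, with $d(LV_t)=F_LLV_t\,dt-\rho_L\,dB_t$. Integration by parts, applied to $\big(\int_0^te^{-F_L(t-s)}dB_s^j\big)LV_t=L\bar S_t^jV_t$, gives

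$$\int_0^TLV_t\,dB^j_t=L\bar S_T^jV_T+L\int_0^T\bar S_t^jP_+\rho\,dB_t+T\rho_Le_j .$$

Hence

$$\Xi_T^j(L)=\frac1{\sqrt T}\int_0^T\begin{bmatrix}O^-_t\\ -LV_t\end{bmatrix}d\tilde B^j_t+o_{\mathbb P}(1).$$

By (16), (19) and Theorem A.2(1),

$$\Xi_T(L)\xrightarrow{st}\operatorname{diag}(\Sigma_-,\Sigma_L)^{1/2}\mathcal N. \tag{21}$$

**Step 4.** Because it is stable, (21) extends to random matrices $L$ with finitely many values. The four integrals defining $\Xi_T^j(L)$ do not depend on $L$ and are $O_{\mathbb P}(\sqrt T)$. Their coefficients are continuous on the compact set of matrices allowed in Step 3. Uniform approximation by finitely valued matrices therefore extends (21) to our random $L$.

By (18), the normalized error equals

$$-(\tilde D_T\tilde M_T)^*(\tilde D_TJ_T\tilde D_T^*)^{-1}\sqrt T\,\tilde D_T .$$

The row blocks of $\sqrt T\,\tilde D_T$ tend to $P_-$, $LP_+$, $0$ and $0$. By (20), (21) and Step 2, the error converges stably to a matrix whose rows are, given $\mathcal F_\infty$, independent centered Gaussian vectors with covariance $\Pi_-+\Pi_+$.

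If $c$ is unknown, the additional regressor $-Y^{-1/2}$ is asymptotically orthogonal to the others, by (17). The additional row of $\tilde M_T$ is $-\int_0^TY_t^{-1/2}(dW_t^{\mathsf T}+R_t^{\mathsf T}\Pi_+\rho_W\,dt)$. It converges, since $\Pi_+R_t=O(t^C)$. The limit for $\hat\Theta_T$ is thus unchanged. ∎

**Remark 4.3.** Take $n=2$, $\rho=I_3$, $m=\kappa=0$ and $\theta=\lambda I_2$ with $\lambda<b<0$. All the hypotheses of [5, Theorem 5.2] hold. Let $e$ be a unit vector orthogonal to $\lim e^{\lambda t}X_t$. Theorem 4.3 gives

$$\hat\theta_T\to\lambda I_2+(b-2\lambda)\,ee^{\mathsf T}\quad\text{in probability}.$$

The limit has eigenvalues $\lambda$ and $b-\lambda>0$, so the MLE reports a mean-reverting direction that does not exist.

More generally, that theorem normalizes all coordinates of $X$ at the same rate. The normalized matrix $\int_0^TX_tX_t^{\mathsf T}/Y_t\,dt$ then has a limit of rank one, which is not invertible for $n\ge2$. The matrix normalization $D_T$ removes this degeneracy in the regular case.

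### 4.5 Asymptotic behavior of the MLE: supercritical case with $b\ge0$

Let $b\ge0$, and let all eigenvalues of $\theta$ have negative real part. We may take $P_+=[(\theta-bI_n)^{-1}\kappa,\ I_n]$ and $F_+=-\theta$. Then $\xi=\lim e^{\theta t}X_t$. We define a normalization $d_T$ and a triple $(\mathcal H,\mathcal S,Y^\circ)$, independent of $\mathcal F_\infty$, as follows.

For $b>0$, let $Y^\circ$ be a stationary version of $Y$, and put

$$d_T=T^{-1/2}I_2,\qquad \mathcal H=\begin{bmatrix}\frac{2b}{2a-\sigma^2}&-1\\ -1&\frac ab\end{bmatrix},\qquad \mathcal S=\mathcal H^{1/2}\mathcal N_1 .$$

For $b=0$, let $\beta$ be a $d$-dimensional Brownian motion, and let $d\mathcal Y_s=a\,ds+\sigma\sqrt{\mathcal Y_s}\,d\beta_s^1$ with $\mathcal Y_0=0$. Put $Y^\circ_u=\mathcal Y_1$ for all $u$, and

$$d_T=\operatorname{diag}\Big(\frac1{\sqrt{\log T}},\frac1T\Big),\qquad \mathcal H=\operatorname{diag}\Big(\frac2{2a-\sigma^2},\int_0^1\mathcal Y_s\,ds\Big),\qquad \mathcal S=\begin{bmatrix}\mathcal H_{11}^{1/2}\mathcal N_1\\ \int_0^1\sqrt{\mathcal Y_s}\,d\beta_s^{\mathsf T}\end{bmatrix}.$$

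**Theorem 4.4.** *Let $b\ge0$, and let the model be supercritical and regular. Then*

$$\mathcal J_X=\int_0^\infty e^{\theta u}\xi\xi^{\mathsf T}e^{\theta^{\mathsf T}u}\,\frac{du}{Y_u^\circ}$$

*is almost surely positive definite. For unknown $c$,*

$$\left(\begin{bmatrix}\hat a_T-a&\hat b_T-b\\ \hat m_T-m&\hat\kappa_T-\kappa\end{bmatrix}d_T^{-1},\ \ \frac{(\hat\theta_T-\theta)e^{-\theta T}}{\sqrt{v(T)}}\right)\xrightarrow{st}\Big(-\rho\,\mathcal S^{\mathsf T}\mathcal H^{-1},\ \ \Gamma\mathcal N_2\mathcal J_X^{-1/2}\Big).$$

*For known $c$, the same holds after deleting the first column of the error matrix, the first row of $\mathcal S$, and the first rows and columns of $d_T$ and $\mathcal H$.*

*Proof.* The integral $\mathcal J_X$ is finite because $1/Y^\circ_0$ is integrable. It is positive definite by Proposition 3.1.

**Step 1.** Put $h_t=(-Y_t^{-1/2},Y_t^{1/2})^{\mathsf T}$. We show that, for fixed $u_0$,

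$$\Big(d_T\int_0^Th_th_t^{\mathsf T}dt\ d_T,\ \ d_T\int_0^Th_t\,dB_t^{\mathsf T},\ \ \big(Y_{T-u}/v(T)\big)_{u\le u_0}\Big)\xrightarrow{st}\big(\mathcal H,\mathcal S,(Y_u^\circ)_{u\le u_0}\big). \tag{22}$$

The limits of the first two components are those found in [7] and [3]. We need their joint behavior with the third.

For $b>0$, put $T'=T-\sqrt T$. The interval $[T',T]$ contributes $o_{\mathbb P}(1)$ to the first two components, which converge stably by the ergodic theorem and Theorem A.2(1). Given $\mathcal F_{T'}$, the law of the third component converges in probability to that of $Y^\circ$, by ergodicity and reversibility. This gives (22).

For $b=0$, put $T'=T/\log T$. Itô's formula for $\log Y$ and the strong law for martingales give

$$\int_0^TY_t^{-1}dt\sim\frac{2\log Y_T}{2a-\sigma^2},$$

and $\log Y_T/\log T\to1$ in probability. So the first coordinate of $d_Th$ is negligible on $[T',T]$, and Theorem A.2(1) gives the first row of $\mathcal S$. The second coordinate is negligible on $[0,T']$. Given $\mathcal F_{T'}$, the pair $\big(T^{-1}Y_{T'+Ts},\,T^{-1/2}(B_{T'+Ts}-B_{T'})\big)$ solves the equation defining $(\mathcal Y,\beta)$, started at $Y_{T'}/T=o_{\mathbb P}(1)$. Continuity in the starting point gives (22).

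**Step 2.** The normalized regressor for $\theta$ is

$$\sqrt{v(T)}\,e^{\theta T}X_t/\sqrt{Y_t}=\sqrt{v(T)/Y_t}\ e^{\theta(T-t)}\,(e^{\theta t}X_t).$$

By (4), $\mathbb E\big(v(T)/Y_{T-u}\big)\le C(1+u)$ for $u\le T-1$. Also $e^{\theta t}X_t$ has bounded paths. Hence the $L^2$ mass of this regressor on $[0,T-u_0]$ vanishes in probability as $T\to\infty$ and then $u_0\to\infty$. By Lenglart's inequality, so does its stochastic integral over that interval.

On $[T-u_0,T]$ we may replace $e^{\theta t}X_t$ by $\xi_{T/2}$. Given $Y$ and $\mathcal F_{T-u_0}$, the integrals over this interval against the coordinates of $W$ are then independent centered Gaussian vectors. Their covariance is

$$\int_0^{u_0}e^{\theta u}\xi_{T/2}\xi_{T/2}^{\mathsf T}e^{\theta^{\mathsf T}u}\,\frac{v(T)}{Y_{T-u}}\,du .$$

The mass of $d_Th$ on this interval is $o_{\mathbb P}(1)$, so the cross terms vanish. By (22), the normalized information converges to $\operatorname{diag}(\mathcal H,\mathcal J_X)$, jointly with the scores, whose limits are $\mathcal S$ and $\mathcal J_X^{1/2}\mathcal N$. Proposition 4.1 and the change of parameters finish the proof. ∎

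## Appendix

We first record a pathwise bound for stochastic convolutions.

**Lemma A.1.** *Let $H$ be a square matrix, and let $f$ be a continuous adapted real process with $f_s=O(s^Ce^{\alpha s})$. Almost surely there is $K<\infty$ such that, for all $t$ and all $0\le t_1\le t_2\le\infty$,*

$$\Big|\int_{t_1}^{t_2}e^{H(t-s)}f_s\,dB^j_s\Big|\le K\int_{\lfloor t_1\rfloor}^{t_2+1}|e^{H(t-s)}|\,(1+s)^{C+1}e^{\alpha s}\,ds,$$

*whenever the right side is finite. If $f_s=f_\infty+O(e^{-\varepsilon s})$ for a random variable $f_\infty$, the same bound, with $C=0$ and $\alpha=-\varepsilon$, holds for the difference $\int e^{H(t-s)}f_s\,dB^j_s-f_\infty\int e^{H(t-s)}dB^j_s$.*

*Proof.* Put $x_k=k^Ce^{\alpha k}$. On $[k,k+1]$, each entry of $\int_k^ue^{H(k-s)}f_s\,dB_s^j$ has bracket at most $kx_k^2$ for all large $k$. The probability that this bracket bound holds and the entry exceeds $kx_k$ in modulus is at most $2e^{-k/2}$. By the Borel–Cantelli lemma, these integrals are $O(kx_k)$ uniformly in $u\in[k,k+1]$. Multiply by $e^{H(t-k)}$ and sum over $k$.

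For the second claim, write $f_s-f_\infty=(f_s-f_k)+(f_k-f_\infty)$ on $[k,k+1]$. The first term is adapted, and the second factors out of the integral. ∎

The next inequality is the method of mixtures, see [10].

**Theorem A.1.** *Let $M$ be a continuous local martingale in $\mathbb R^p$ with $M_0=0$, and let $Q$ be a deterministic positive definite matrix. For $x>0$,*

$$\mathbb P\Big(\exists t:\ M_t^{\mathsf T}(Q+\langle M\rangle_t)^{-1}M_t\ge2x+\log\det(I+Q^{-1}\langle M\rangle_t)\Big)\le e^{-x}.$$

It follows by integrating the supermartingale $\exp(u^{\mathsf T}M_t-\frac12u^{\mathsf T}\langle M\rangle_tu)$ in $u$ against the centered Gaussian law of covariance $Q^{-1}$, and applying the maximal inequality.

Finally we recall three limit theorems.

**Theorem A.2.**

1. *([21, Theorem 4.1].) Let $M$ be a continuous vector local martingale with $M_0=0$, and let $Q_T\to0$ be deterministic invertible matrices. If $Q_T\langle M\rangle_TQ_T^{\mathsf T}\to\Sigma$ in probability, then $Q_TM_T\xrightarrow{st}\Sigma^{1/2}\mathcal N$.*
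2. *([12, Theorem 7.1.4].) Let $M^{(T)}$ be continuous vector local martingales starting at zero. Suppose that $\langle M^{(T)}\rangle_s\to s\Sigma$ in probability for each $s$, with $\Sigma$ deterministic. Then $M^{(T)}$ converges in law to a Brownian motion of covariance $\Sigma$.*
3. *([15, Theorem 2.2].) Let $M^{(T)}$ be continuous martingales on $[0,1]$ with uniformly bounded brackets, and let $H^{(T)}$ be continuous and adapted. If $(H^{(T)},M^{(T)})\to(H,M)$ in law, then $(H^{(T)},M^{(T)},\int H^{(T)}dM^{(T)})\to(H,M,\int H\,dM)$ in law.*
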